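# A Differential Privacy Mechanism that Withstands Participation Cascades in Flat-Reward Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a crowdsourcing system adds Laplace noise of scale $1/\epsilon$ to the average of $n$ responses, each participant is promised $\epsilon/n$-differential privacy. This promise creates a network effect, since each participant makes joining more attractive to others. However, it is calculated as if everybody else would stay when one user withdraws. We ask what remains of it in a finite population that is offered a flat reward and responds to the realized turnout. For the PINE mechanism of Luo and Jennings (2020), a user's privacy loss can be of order $\epsilon$. With uniformly distributed sensitivities, its worst case over the data has mean of order $\epsilon/\sqrt n$, given that the greatest equilibrium has $n$ participants.

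We then design SPRUCE, which recruits the same users and weights their data according to their sensitivities. Against an observer of the published result, the reward covers every participant's loss, including the effect of all the withdrawals that his own would cause. The effective sample size is at least PINE's turnout at half the reward. This factor of two is optimal among mechanisms that match PINE's error tails at the reduced reward and use a number of responses bounded in terms of the equilibrium turnout. We also give the exact tradeoff for every other factor, a truthful payment rule, and an optimal reward lottery for controlling the loss in expectation.

## 1. Introduction

Rating sites and online surveys publish statistics computed from personal data. To attract privacy-sensitive users, the initiator of such a campaign typically pays for each response and adds noise to the result. For a fixed amount of noise, an individual is better hidden in a larger crowd. Thus, a user who declines to be one of ten participants may accept the same reward to be one of a thousand.

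Luo and Jennings (2020) build their PINE mechanism on this network effect. The initiator posts a flat reward, the users settle into a participation equilibrium, and she publishes the participants' average with Laplace noise of scale $1/\epsilon$. Deleting one of $n$ records moves the average by at most $1/n$, so each participant is credited with $\epsilon/n$-differential privacy.

However, the network effect also works in reverse. If one user withdraws, the crowd may become too small for a second, whose departure may drive out a third. The published results with and without the first user can then be averages over very different crowds. Differential privacy is meant to assure him that his decision barely changes what an observer sees, and a bound for deleting a single record does not give this assurance.

We therefore ask whether the privacy guarantee can survive the network effect that it creates, and at what cost. We study a finite population whose members respond to the realized turnout. A user's *equilibrium privacy loss* compares the published result when he is present with the result after he has left and the others have adjusted. The observer sees only this result, but may know everything about the other users.

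We make four contributions. First, we show that PINE's guarantee does not survive. The equilibrium loss can exceed $\epsilon/2$ for half of the participants, even when the equilibrium is unique. For uniformly distributed sensitivities, we give the exact law of the cascade in the greatest equilibrium. Its mean is about $1.25\sqrt n$ users (Theorem 1).

Second, we show that an initiator who knows the sensitivities can repair the guarantee by changing only how she aggregates. She averages the equilibrium results over the rewards between one half of the posted reward and the whole of it. The posted reward then covers each participant's equilibrium loss, under pure differential privacy and for every population. The effective sample size is at least the turnout at half the reward (Theorem 2). If she must elicit the sensitivities, and users price the guarantee they are given, she can do so truthfully for less than $2.7$ times the flat payments (Proposition 3).

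Third, we prove that this is optimal. Suppose a mechanism matches PINE's error tails at a fraction $1/\rho$ of the reward, and uses a number of responses bounded by some function of the equilibrium turnout. It can keep every user's privacy cost within $\Lambda$ times the reward only if $\Lambda(\rho-1)\ge 1$ (Theorem 3). Our construction attains equality for every $\rho>1$.

Fourth, we consider an initiator who leaves PINE intact and draws the reward at random. We find a distribution that minimizes the worst-case expected loss, relative to the turnout at the lowest reward (Theorem 4).

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 analyzes PINE and Section 5 derives the optimal tradeoff. Sections 6 and 7 present and illustrate SPRUCE, and Section 8 concludes. The appendices contain the proofs.

## 2. Related Work

Ghosh and Ligett (2013) introduced a participation game in which privacy improves with turnout. They study Bayes–Nash equilibria, where a user's decision depends on his own type and the prior, so one withdrawal causes no others. Luo and Jennings (2020) add a reward and use a population game, in which common beliefs are supported by a real-time count of participants. Their privacy statement is correct for a fixed dataset. Our question arises when finitely many users actually respond to the turnout. Bassily et al. (2026) study stable data-sharing coalitions among finitely many players, with privacy costs that are a given function of the chosen noise and the coalition size.

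A second line of work observes that privacy demands can themselves leak through an outcome (Ghosh & Roth, 2015; Nissim, Vadhan, & Xiao, 2014; Krehbiel, 2019). Our compensation requirement is an instance of add-remove heterogeneous differential privacy (Jorgensen, Yu, & Cormode, 2015; Chaudhuri & Courtade, 2025). Chaudhuri and Courtade (2025) and Dong and Ge (2026) give mean estimators in such models. These may draw on all the users, whereas our initiator has only the responses she pays for. Cyffers and Ziani (2026) analyze estimators that discard the most demanding users, with the demands treated as public. PINE is an estimator of this kind, and our concern is the leakage from its choice of whom to discard.

The closest general tool is the private equilibrium computation of Cummings, Kearns, Roth, and Wu (2015). They find approximate equilibria of large aggregative games under joint differential privacy, which protects against a stronger observer than ours. However, with $N$ players of influence $1/N$ and privacy parameter $\epsilon/N$, their error bound grows polylogarithmically in $N$. Our bounds hold at this privacy scale, with an optimal constant that does not depend on $N$.

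Finally, we borrow several ideas. The game is a threshold model (Granovetter, 1978). Its greatest equilibrium is given by the same rule as equal cost sharing (Moulin & Shenker, 2001), the step-up test of Benjamini and Hochberg (1995), and the loaded bundle of threads of Daniels (1945). The distribution in Theorem 1 is a special case of one known for that test (Finner & Roters, 2002); we identify it as the law of the cascade. Randomizing a threshold to gain stability is also familiar (Goldberg & Hartline, 2003; Kasiviswanathan et al., 2013). To our knowledge, the new ingredient is an exact matching between the equilibria with and without a user, which yields the optimal constant.

## 3. A Finite Participation Game for Crowdsourcing Systems

A population $D$ is a finite set of $N$ users. User $j$ has a bit $d_j\in\{0,1\}$ and a privacy sensitivity $\theta_j>0$. We write $D-j$ for the population without him.

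### 3.1 The Initiator

The initiator fixes $\epsilon>0$ and a reward $p>0$. Under PINE, she pays $p$ to each member of the participating crowd $C$ and publishes

$$\frac1{|C|}\sum_{i\in C}d_i+Z,$$

where $Z$ has density $\frac\epsilon2e^{-\epsilon|z|}$. We take the average of an empty crowd to be zero.

### 3.2 The Users

A member of a crowd of size $n$ has payoff $p-\theta_j\epsilon/n$, and a user joins when this is non-negative. Define his *tolerance* as

$$a_j=\frac{p}{\epsilon\theta_j}.$$

At the reduced reward $p/x$, he accepts a crowd of size $n$ exactly when $a_jn\ge x$. We call $x>0$ the *load*.

**Definition 1.** *A crowd $C$ is $x$-sustainable if $a_i|C|\ge x$ for all $i\in C$. It is an equilibrium at load $x$ if, in addition, $a_i(|C|+1)<x$ for all $i\notin C$.*

A union of $x$-sustainable crowds is $x$-sustainable. Hence there is a largest one, which we denote by $S(x)$, with size $n(x)$.

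For a given user $j$, let $S'(x)$ and $n'(x)$ be the same objects for $D-j$. Let $k_j(x)$ be the value that $n(x)$ would take if $a_j$ were infinite. This is the turnout that $j$ can count on if he joins, and it depends only on the other users.

**Proposition 1.** *Order the tolerances as $a_{(1)}\ge\dots\ge a_{(N)}$.*

*(a) $S(x)$ is an equilibrium and contains every other equilibrium at load $x$. It shrinks as $x$ grows, and consists of the $n(x)=\max\{k:ka_{(k)}\ge x\}$ most tolerant users, where $\max\emptyset=0$.*

*(b) $S'(x)\subseteq S(x)\setminus\{j\}$, and $S'(x)=S(x)$ if $j\notin S(x)$.*

*(c) $k_j(x)\ge n(x)$. Moreover, $j\in S(x)$ if and only if $a_jk_j(x)\ge x$, in which case $n(x)=k_j(x)$.*

Unless stated otherwise, PINE selects the greatest equilibrium. Its participants at reward $p$ are thus $S(1)$.

### 3.3 The Equilibrium Privacy Loss

A mechanism $M$ maps a population to a random published number.

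**Definition 2.** *The equilibrium privacy loss $L_j$ of user $j\in D$ is the least $L\ge0$ such that, for every event $E$,*

$$e^{-L}\Pr[M(D-j)\in E]\le\Pr[M(D)\in E]\le e^{L}\Pr[M(D-j)\in E].$$

*The mechanism is $\Lambda$-compensating if $\theta_jL_j\le\Lambda p$, or equivalently $L_j\le\Lambda\epsilon a_j$, for every population and every user.*

This is differential privacy (Dwork et al., 2006) applied to the whole process, recruitment included. When $\Lambda=1$, the reward covers the user's privacy cost. If $M(D)=F(D)+Z$ for a deterministic $F$, then

$$L_j=\epsilon\,|F(D)-F(D-j)|.\tag{1}$$

The exact turnout is not published, since it would reveal a participant's presence outright. Invitations and payments are likewise hidden from the observer.

## 4. The Users' Privacy Loss under PINE

If a participant $j$ withdraws, the crowd loses $K_j=n(1)-n'(1)$ members, himself included. The average moves by at most $K_j/n(1)$, with equality when the leavers hold 1 and the others hold 0. His loss, maximized over the data, is therefore

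$$\epsilon K_j/n(1).\tag{2}$$

The nominal guarantee corresponds to $K_j=1$.

**Proposition 2.** *Let $a_i=1/i$ for $i=1,\dots,N$. At load 1, the only equilibrium of $D$ is full participation, and the only equilibrium of $D-j$ is $\{1,\dots,j-1\}$. Thus, for suitable data, PINE has $L_j=\epsilon(N-j+1)/N$.*

No rule for selecting among equilibria can help in this example. The next result shows that large cascades also occur for uniformly distributed sensitivities, the main example of Luo and Jennings (2020).

**Theorem 1.** *Let the sensitivities be independent and uniform on $(0,\bar\theta]$, with $pN/\epsilon<\bar\theta$. Fix a crowd $C$ of size $n\ge1$ and a user $j\in C$. Conditional on $S(1)=C$,*

$$\Pr[K_j=s]=\binom ns\frac{s^{s-1}(n-s)^{n-s}}{n^n},\qquad s=1,\dots,n,$$

*where $0^0=1$. The conditional mean of $K_j$ is Ramanujan's function*

$$Q(n)=\sum_{i=1}^n\frac{n!}{(n-i)!\,n^i}=\sqrt{\frac{\pi n}2}-\frac13+O(n^{-1/2}).$$

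*Hence the loss (2) has conditional mean $\epsilon Q(n)/n\sim\epsilon\sqrt{\pi/(2n)}$.*

Most of these cascades are short, but the distribution has a heavy tail. With probability $1/n$, the entire crowd leaves.

The initiator cannot solve the problem from the participants' bits alone. If $n$ users all have tolerance $1/n$, then any withdrawal empties the crowd. So a $\Lambda$-compensating rule that sees only the bits must treat every $n$-bit dataset like the empty one, up to a factor $e^{\Lambda\epsilon/n}$.

She could instead abandon the flat reward and divide a fixed pot $B$ among the participants. User $j$ would then join exactly when $\epsilon\theta_j\le B$. This removes the network effect altogether, and commits her to spending $B$ however few users come. In what follows, we keep the reward per head and let the turnout adjust.

## 5. Minimizing the Cost of Cascades

We first construct a mechanism, then show that it is optimal, and finally consider a randomized alternative.

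### 5.1 Averaging over Rewards

For a non-empty crowd $C$, let $u(C)$ be the vector with entry $1/|C|$ for each member and zero elsewhere, and let $u(\emptyset)=0$. Given $\rho>1$, define

$$w=\frac1{\rho-1}\int_1^\rho u(S(x))\,dx,\qquad M_\rho(D)=\sum_iw_id_i+Z.\tag{3}$$

Thus $M_\rho$ averages PINE's results over the rewards from $p/\rho$ to $p$, uniformly in the reciprocal of the reward. It adds the same noise as PINE.

**Theorem 2.** *For every $\rho>1$ and every population, $M_\rho$ has the following properties.*

*(a) If $j\notin S(1)$, then $w_j=0$ and $L_j=0$.*

*(b) If $j\in S(1)$, then*

$$L_j\le\frac{\epsilon}{\rho-1}\min\left\{a_j,\ \frac{\rho}{k_j(\rho)}\right\}.$$

*(c) If $n(\rho)\ge1$, then the weights sum to one and each is at most $1/n(\rho)$.*

The first term in (b) makes $M_\rho$ a $1/(\rho-1)$-compensating mechanism. Since $k_j(\rho)\ge n(\rho)$, the second term restores a guarantee inversely proportional to the turnout $n(\rho)$, even for very tolerant users.

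At a fixed load, the crowds with and without $j$ can differ greatly, so the proof compares them at different loads. Suppose $m$ users participate without $j$ at load $x$. If $j$ is tolerant enough, then the greatest equilibrium at load $x(m+1)/m$ consists of exactly those users and $j$. This change of load stretches intervals by $(m+1)/m$, while each user's share falls by the factor $m/(m+1)$. Under the uniform measure in (3), the two factors cancel. Only the unmatched weight contributes to the loss.

### 5.2 The Optimal Tradeoff

To compare $M_\rho$ with arbitrary mechanisms, we need to say how much data they may use and how accurate they must be.

**Definition 3.** *A mechanism is frugal if there is a finite-valued function $g$ with the following property. For each profile of users and tolerances, there is a set of at most $g(n(1))$ users such that the output distribution does not depend on the bits of the others.*

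PINE and $M_\rho$ are frugal with $g(n)=n$. The definition allows any larger $g$, and the mechanism may use everybody's tolerance.

**Definition 4.** *A mechanism is $\rho$-accurate if, whenever $n(\rho)\ge1$ and all but at most $m$ users hold the same bit $\beta$, both*

$$\Pr\left[M(D)>\beta+\frac m{n(\rho)}+t\right]\quad\text{and}\quad\Pr\left[M(D)<\beta-\frac m{n(\rho)}-t\right]$$

*are at most $\frac12e^{-\epsilon t}$ for all $t\ge0$.*

These are the error tails that PINE guarantees at reward $p/\rho$. By Theorem 2(c), $M_\rho$ also satisfies them.

**Theorem 3.** *Fix $\epsilon>0$, $\rho>1$ and $\Lambda>0$. A frugal, $\rho$-accurate and $\Lambda$-compensating mechanism, defined on all finite populations, exists if and only if*

$$\Lambda(\rho-1)\ge1.$$

*The condition remains necessary if user $j$ is promised only $(\Lambda\epsilon a_j,\delta(a_j))$-differential privacy, for any function with $\delta(a)=o(a)$ as $a\to0$.*

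The lower bound does not assume a linear estimator or additive noise. For $\Lambda=1$, the theorem says that an initiator who wants the accuracy PINE offers at a given reward must post twice that reward, and that twice is enough.

### 5.3 Drawing the Reward at Random

An initiator who wants equal weights could draw a load $x$ from a distribution $\mu$ on $[1,\rho]$, announce the reward $p/x$, and run PINE. Given $x$, user $j$'s loss, maximized over the data, is $\epsilon f_j(x)$. Here $f_j(x)=1-n'(x)/n(x)$ if $j\in S(x)$, and $f_j(x)=0$ otherwise.

**Theorem 4.** *Fix $\rho>1$.*

*(a) If $\mu$ is uniform, then for every population and every user,*

$$\int f_j\,d\mu\le\frac{\rho}{\rho-1}\cdot\frac1{n'(\rho)+1}.$$

*(b) No distribution $\mu$ on $[1,\rho]$ satisfies this for all populations with a smaller constant than $\rho/(\rho-1)$, even if $n'(\rho)$ is required to be large.*

This guarantee holds only in expectation over the announced reward. An unlucky draw can still expose a user, which cannot happen under Theorem 2.

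## 6. The SPRUCE Mechanism

Taking $\rho=2$ in (3) gives SPRUCE (Smoothing Participation over Rewards to Undo Cascade Effects). By Proposition 1(a), its weights can be computed in $O(N\log N)$ time.

**Algorithm 1** SPRUCE

*Input:* the noise level $1/\epsilon$, the reward $p$ and the users' tolerances.

1. Sort the tolerances in decreasing order and compute $n(1)$.
2. Pay the $n(1)$ most tolerant users and collect their bits.
3. For $k\le N$, let $G_k$ be $\max_{l\ge k}la_{(l)}$, clipped to $[1,2]$. Set $G_{N+1}=1$.
4. Give the user of rank $i$ the weight $\sum_{k=i}^N(G_k-G_{k+1})/k$.
5. Publish the weighted sum of the bits plus $Z$.

Theorem 2 guarantees participant $j$ a loss of at most

$$\gamma_j=\epsilon\min\{a_j,\ 2/k_j(2)\},$$

and we set $\gamma_j=0$ for non-participants. With flat payments, a participant could improve this guarantee by overstating his sensitivity. The payment formula of Myerson (1981) removes this incentive at a bounded cost. As in Ghosh and Roth (2015), a user's cost here is his sensitivity times the guarantee he receives.

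**Proposition 3.** *SPRUCE has the following properties.*

*(a) Every participant has $\theta_jL_j\le\theta_j\gamma_j\le p$.*

*(b) Suppose that, given the sensitivities, the bits are independent with a common mean, and $n(2)\ge1$. The published value misses this mean by $T$ or more with probability at most $2e^{-n(2)T^2/2}+e^{-\epsilon T/2}$.*

*(c) Suppose the sensitivities are self-reported, user $j$'s cost is $\theta_j\gamma_j$, and each participant is paid*

$$p\left[1+\ln\frac{k_j(1)\,\gamma_j}{\epsilon}\right],$$

*where $k_j$ and $\gamma_j$ are computed from the reports. Then truthful reporting is a dominant strategy and is individually rational. The total payment is at most $(2+\ln2)\,p\,n(1)$.*

## 7. Numerical Illustration

The figures in this section follow directly from our formulas. In the setting of Theorem 1, the mean loss exceeds the nominal $\epsilon/n$ by factors of about 8.5, 12.2 and 19.5 at turnouts of 50, 100 and 250.

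To see how SPRUCE behaves, take ten users with tolerance 1 and bit 0, together with $q$ users with tolerance $1/100$ and bit 1. Table 1 gives the result before noise is added.

| $q$ | 89 | 90 | 91 | 140 | 189 | 190 |
|---|---|---|---|---|---|---|
| PINE | 0 | 0.900 | 0.901 | 0.933 | 0.950 | 0.950 |
| SPRUCE | 0 | 0 | 0.009 | 0.467 | 0.940 | 0.950 |

*Table 1: The result before noise, as the second group grows.*

Under PINE, the ninetieth user of the second group incurs a loss of $0.9\epsilon$, which is ninety times what his reward covers. SPRUCE spreads the transition over a hundred users, none of whom loses more than $\epsilon/100$. The cost is that it pays the second group while giving their data reduced weight, until the crowd would also hold together at half the reward.

## 8. Conclusions

When users respond to turnout, a privacy guarantee has to account for the departures that one withdrawal can cause. We have shown that these can cancel the benefit of a large crowd under PINE, and that averaging over rewards restores it. For frugal mechanisms with PINE's error tails, the exact price is a factor of two in the reward.

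Two limitations suggest further work. First, this factor concerns the reward per head. The turnout $n(1)$ can be much larger than $n(2)$, so it does not bound the increase in total spending. Second, we protect users against an observer of the published result. Other users who see their own invitations or payments may learn more, and the optimal tradeoff against such observers remains open.

## Appendix A. Proof of Proposition 1

(a) If an outsider $i$ had $a_i(n(x)+1)\ge x$, then $S(x)\cup\{i\}$ would be sustainable, contrary to maximality. So $S(x)$ is an equilibrium, and each member is more tolerant than each outsider. Every equilibrium is sustainable and hence lies in $S(x)$. The $k$ most tolerant users are sustainable exactly when $ka_{(k)}\ge x$, which gives the formula for $n(x)$. A crowd sustainable at load $x$ is sustainable at every smaller load, which gives monotonicity.

(b) The sustainable crowds of $D-j$ are exactly the sustainable crowds of $D$ that omit $j$.

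(c) Let $C$ be the largest $x$-sustainable crowd when $a_j$ is replaced by infinity. It contains $j$ and $S(x)$, and has size $k_j(x)$. If $a_j|C|\ge x$, then $C$ is sustainable in $D$, so $C=S(x)$. Conversely, if $j\in S(x)$, then $a_j|C|\ge a_jn(x)\ge x$. ∎

## Appendix B. Proof of Proposition 2

An equilibrium of size $n$ contains only users with $i\le n$, and contains every user in the population with $i\le n+1$. It must therefore equal $\{1,\dots,n\}$, and user $n+1$ must be absent from the population. In $D$ this forces $n=N$, and in $D-j$ it forces $n=j-1$. Equation (2) gives the loss. ∎

## Appendix C. Proof of Theorem 1

We use the following theorem of Daniels (1945). If $U_{(1)}\le\dots\le U_{(q)}$ are the order statistics of $q\ge1$ independent uniform variables on $(0,1)$, and $0\le\alpha\le1$, then

$$\Pr[U_{(l)}>l\alpha/q\text{ for all }l]=1-\alpha.\tag{4}$$

The variables $r_i=1/a_i$ are independent and uniform on $(0,\epsilon\bar\theta/p]$, an interval of length greater than $N$. We have $S(1)=C$ exactly when

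- (i) $r_i\le|C|$ for all $i\in C$, and
- (ii) no non-empty set $V$ of other users has $r_i\le|C|+|V|$ for all $i\in V$.

These conditions concern disjoint sets of users. So, conditional on $S(1)=C$, the variables $(r_i)_{i\in C}$ are independent and uniform on $(0,n]$.

By Proposition 1(b), $S'(1)$ is the largest sustainable subset of $C\setminus\{j\}$. Apply the same criterion, within $C\setminus\{j\}$, to a fixed subset of size $n-s$. Condition (i) has probability $((n-s)/n)^{n-s}$.

Condition (ii) implies that the other $s-1$ variables exceed $n-s$, an event of probability $(s/n)^{s-1}$. Given this event, their excesses over $n-s$ are independent and uniform on $(0,s]$. Condition (ii) then says that the $l$-th smallest excess is greater than $l$ for every $l$. By (4), with $q=s-1$ and $\alpha=(s-1)/s$, this has probability $1/s$. The same value holds trivially for $s=1$. Hence

$$\Pr[K_j=s]=\binom{n-1}{s-1}\left(\frac{n-s}n\right)^{n-s}\left(\frac sn\right)^{s-1}\frac1s=\binom ns\frac{s^{s-1}(n-s)^{n-s}}{n^n}.$$

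Cauchy's identity (Riordan, 1968) states that

$$\sum_{s=0}^n\binom nss^s(n-s)^{n-s}=n^n(1+Q(n)).$$

Removing the term $s=0$ and dividing by $n^n$ shows that the mean is $Q(n)$. The expansion of $Q(n)$ is classical (Flajolet et al., 1995). ∎

## Appendix D. Proof of Theorem 2

If $j\notin S(1)$, then $j\notin S(x)$ and $S'(x)=S(x)$ for all $x\ge1$. This proves (a). If $n(\rho)\ge1$, then each $u(S(x))$ in (3) sums to one and has entries at most $1/n(\rho)$. This proves (c).

For (b), let $z$ be the largest $x\in[1,\rho]$ with $j\in S(x)$. It exists because there are finitely many crowds and sustainability is a closed condition on $x$. Put

$$y=z/n(z).$$

Every member of $S(z)$ has tolerance at least $y$. Also $n(z)=k_j(z)\ge k_j(\rho)$, by Proposition 1. Hence

$$y\le\min\{a_j,\ \rho/k_j(\rho)\}.\tag{5}$$

Let $w'$ be the weight vector of $D-j$, with $w'_j=0$. The two populations have the same crowd at every load in $(z,\rho]$. Therefore $(\rho-1)(w-w')=A-A'$, where

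$$A=\int_1^zu(S(x))\,dx,\qquad A'=\int_1^zu(S'(x))\,dx.$$

The entries of each of these vectors sum to at most $z-1$.

We claim that there is a vector $B\ge0$ with

$$B\le A,\qquad B\le A',\qquad\sum_iB_i\ge z-1-y.\tag{6}$$

Given (6), both $\sum_i(A_i-B_i)d_i$ and $\sum_i(A'_i-B_i)d_i$ lie in $[0,y]$. Thus $|\sum_i(w_i-w'_i)d_i|\le y/(\rho-1)$, and (b) follows from (1) and (5).

If $z-y\le1$, then $B=0$ satisfies (6). Suppose instead that $z-y>1$. Since $z-y=y(n(z)-1)$, we have $n(z)\ge2$, and $S(z)\setminus\{j\}$ is sustainable at load $z-y$. So, for every $x\in[1,z-y]$,

$$n'(x)\ge n(z)-1\ge1\qquad\text{and}\qquad x/n'(x)\le y.\tag{7}$$

Define

$$B=\int_1^{z-y}u(S'(x))\,dx.$$

Clearly $B\le A'$, and by (7) its entries sum to $z-y-1$. It remains to show that $B\le A$.

For $x\in[1,z-y]$, let $\varphi(x)=x+x/n'(x)$. This function is strictly increasing, because $n'$ is non-increasing. By (7), it takes values in $[1,z]$. We show that

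$$S(\varphi(x))=S'(x)\cup\{j\}.\tag{8}$$

Write $m=n'(x)$. Each member of $S'(x)$ has tolerance at least $x/m=\varphi(x)/(m+1)$. So does $j$, by (5) and (7). Hence $S'(x)\cup\{j\}$ is $\varphi(x)$-sustainable and lies in $S(\varphi(x))$.

Suppose $S(\varphi(x))$ had $l>m+1$ members. Each of its $l-1$ members other than $j$ would satisfy

$$a_i(l-1)\ge\varphi(x)\frac{l-1}l>\varphi(x)\frac m{m+1}=x.$$

This would give $n'(x)\ge l-1>m$, a contradiction. So (8) holds.

Finally, partition $[1,z-y]$ into finitely many intervals on which $S'$ is constant. Consider such an interval $I$, with crowd $C$ of size $m$. It contributes $|I|/m$ to $B_i$ for each $i\in C$, and nothing to the other entries. Its image $\varphi(I)$ is an interval of length $|I|(m+1)/m$, on which $S=C\cup\{j\}$ by (8). The image therefore contributes

$$|I|\,\frac{m+1}m\cdot\frac1{m+1}=\frac{|I|}m$$

to $A_i$ for each $i\in C$. The images are disjoint subsets of $[1,z]$, so $B\le A$. ∎

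## Appendix E. Proof of Theorem 3

Sufficiency follows from Theorem 2. For necessity, we treat the approximate version, which includes $\delta=0$. Thus, adding or removing a user of tolerance $a$ turns an event of probability $P$ into one of probability at most $e^{\Lambda\epsilon a}P+\delta(a)$.

Take an integer $n>\rho$. Let $D_1$ consist of one *loyal* user, with tolerance $\rho$ and bit 0, and $n-1$ *cautious* users, with tolerance $\rho/n$ and bit 1. The whole population is $\rho$-sustainable. Let $E=[1-1/n,\infty)$. Definition 4, with $\beta=1$, $m=1$ and $t=0$, gives

$$\Pr[M(D_1)\in E]\ge\tfrac12.$$

Remove cautious users one at a time until the population has $\lceil n/\rho\rceil-1\ge1$ members. This takes at most $n(1-1/\rho)+1$ steps. Fewer than $n/\rho$ users remain, so no cautious user belongs to a 1-sustainable crowd. Both $S(1)$ and $S(\rho)$ now consist of the loyal user alone.

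By frugality, the output distribution now depends on the bits of at most $g(1)$ users. Change the bit of each cautious user among them to 0, by removing him and adding him back. This takes at most $2g(1)$ steps. Then change the remaining bits to 0, which has no effect on the output distribution. Call the result $D_0$. Definition 4, with $\beta=0$, $m=0$ and $t\uparrow1-1/n$, gives

$$\Pr[M(D_0)\in E]\le\tfrac12e^{-\epsilon(1-1/n)}.$$

We have made $J\le n(1-1/\rho)+1+2g(1)$ steps, each adding or removing a user of tolerance $\rho/n$. Chaining the privacy inequalities gives

$$\tfrac12\le e^{J\Lambda\epsilon\rho/n}\left(\tfrac12e^{-\epsilon(1-1/n)}+J\,\delta(\rho/n)\right).$$

As $n\to\infty$, we have $\limsup J\rho/n\le\rho-1$ and $J\delta(\rho/n)\to0$. Hence $1\le e^{\epsilon(\Lambda(\rho-1)-1)}$, as required. ∎

## Appendix F. Proof of Theorem 4

(a) Let $m=n'(\rho)+1$ and $I=\{x\in[1,\rho]:j\in S(x)\}$. For $x\in I$, we have $n(x)\ge n'(x)+1\ge m$. Moreover,

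$$f_j(x)\le\frac1{n(x)}+\sum_{k=n'(x)+2}^{n(x)}\frac1k,\qquad\frac1{n(x)}=\frac1m-\sum_{k=m+1}^{n(x)}\frac1{k(k-1)}.$$

Combining these gives

$$f_j(x)\le\frac1m+\sum_{k=m+1}^{n(x)}\left(\frac{\mathbf 1[n'(x)\le k-2]}k-\frac1{k(k-1)}\right).\tag{9}$$

Fix $k>m$. The $k$-th term is present on the set $\{x\in I:n(x)\ge k\}$, which is either empty or an interval $[1,z_k]$. In the latter case, $S(z_k)$ has $l\ge k$ members. Its $l-1$ members other than $j$ are sustainable at load $z_k(1-1/l)\ge z_k(1-1/k)$. So the indicator vanishes for $x\le z_k(1-1/k)$, and the integral of the $k$-th term is at most

$$\frac{z_k}{k^2}-\frac{z_k-1}{k(k-1)}\le\frac1{k(k-1)}.$$

Integrating (9) over $I$ yields

$$\int_1^\rho f_j(x)\,dx\le\frac{\rho-1}m+\sum_{k>m}\frac1{k(k-1)}=\frac\rho m.$$

Dividing by $\rho-1$ proves (a).

(b) Fix $\sigma\in(0,1)$ and an integer $h\ge2$. For $h^2\le b\le h^2+h$, let $D_b$ contain $b$ loyal users of tolerance $\rho$, together with users of tolerance $\sigma/i$ for $i=1,\dots,R$. Here $R$ is a fixed integer with $R\ge(h^2+h)\sigma/(1-\sigma)$.

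At a load $x\in[1,\rho]$, the loyal users and the first $i$ others are sustainable exactly when $i\le b\sigma/(x-\sigma)$. The turnout of $D_b$ is therefore

$$n_b(x)=\lfloor b\,\tau(x)\rfloor,\qquad\tau(x)=\frac x{x-\sigma}>1.$$

Removing a loyal user from $D_b$ gives $D_{b-1}$. For every $x\in[1,\rho]$,

$$\sum_{b=h^2+1}^{h^2+h}\left(1-\frac{n_{b-1}(x)}{n_b(x)}\right)\ge\frac{n_{h^2+h}(x)-n_{h^2}(x)}{n_{h^2+h}(x)}\ge\frac{h\tau(x)-1}{(h^2+h)\tau(x)}\ge\frac{h-1}{h^2+h}.$$

Integrate against $\mu$. For some $b>h^2$, a loyal user $j$ of $D_b$ must have

$$\int f_j\,d\mu\ge\frac{h-1}{h^2(h+1)}.$$

For this user, $n'(\rho)+1>h^2\rho/(\rho-\sigma)$. Consequently,

$$(n'(\rho)+1)\int f_j\,d\mu\ge\frac{h-1}{h+1}\cdot\frac\rho{\rho-\sigma}.$$

Letting $h\to\infty$ and $\sigma\to1$ proves (b). ∎

## Appendix G. Proof of Proposition 3

(a) This follows from Theorem 2(b), since $\theta_j\epsilon a_j=p$.

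(b) By Theorem 2(c), the weights sum to one and $\sum_iw_i^2\le1/n(2)$. By Hoeffding's inequality, the weighted sum misses the mean by $T/2$ or more with probability at most $2e^{-n(2)T^2/2}$. Also $\Pr[|Z|\ge T/2]=e^{-\epsilon T/2}$. A union bound completes the argument.

(c) Fix the other users' reports, and set $\theta^+=pk_j(1)/\epsilon$ and $\theta^-=pk_j(2)/(2\epsilon)<\theta^+$. By Proposition 1(c), a user who reports $\theta$ receives the guarantee

$$\gamma(\theta)=\begin{cases}p/\max\{\theta,\theta^-\},&\theta\le\theta^+,\\0,&\theta>\theta^+.\end{cases}$$

This function is non-increasing. For $\theta\le\theta^+$, direct integration gives

$$\theta\gamma(\theta)+\int_\theta^\infty\gamma(v)\,dv=p\left[1+\ln\frac{\theta^+}{\max\{\theta,\theta^-\}}\right],$$

which is the stated payment. For $\theta>\theta^+$, both the left side and the payment are zero. A user of true sensitivity $\theta_j$ who reports $\theta$ therefore has payoff

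$$(\theta-\theta_j)\gamma(\theta)+\int_\theta^\infty\gamma(v)\,dv\le\int_{\theta_j}^\infty\gamma(v)\,dv,$$

by monotonicity. The right side is his truthful payoff, and it is non-negative.

For the total payment, write $n=n(1)$, so that $k_j(1)=n$ for every participant. The participant $j$ of rank $i$ has $\gamma_j/\epsilon\le2/i$. Indeed, either $a_j\le2/i$, or the $i$ most tolerant users are 2-sustainable and $k_j(2)\ge n(2)\ge i$. Since $n!\ge(n/e)^n$, the total is at most

$$p\sum_{i=1}^n\left(1+\ln\frac{2n}i\right)\le(2+\ln2)\,pn.\qquad∎$$
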